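# Robust Routing in Acyclic Changing Topologies: Polynomial-Size Relaxations Cannot Beat a Factor of 2

Claude

*Autonomous unpublished manuscript*

**Résumé** Nous étudions les relaxations linéaires et semidéfinies du routage robuste dans des topologies changeantes, lorsque leurs contraintes ne dépendent pas des coûts. Sur les réseaux acycliques, le meilleur saut d'intégralité atteignable en taille polynomiale vaut exactement 2. La borne inférieure est inconditionnelle et reste vraie pour des coûts de transition constants, non tous deux nuls.

**Abstract** Robust Routing in Changing Topologies asks for one path in each of $s$ nested digraphs, with a charge for every arc that is installed or uninstalled. Berthomé, Gastal and Lisser proposed a semidefinite relaxation of this problem. We determine how far it can be strengthened on acyclic networks, within the class of relaxations whose constraints depend on the graphs but not on the costs. For every $\varepsilon>0$, no linear or semidefinite relaxation of this kind has gap $2-\varepsilon$ and polynomial size, even if an arbitrary factor depending on $s$ is allowed in the size. The bound is unconditional. It holds for any constant installation and uninstallation costs that are not both zero. It is tight: on acyclic networks, a linear relaxation of polynomial size has gap at most 2.

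## 1 Introduction

When a network grows, a better route may appear, but moving to it has a price. Berthomé, Gastal and Lisser [1] modelled this trade-off as *Robust Routing in Changing Topologies* ($RRCT$). They proved NP-completeness and gave an $s$-approximation for $s$ graphs. They also derived a combinatorial relaxation $RRCTr$ and a semidefinite relaxation. On their small test instances, the semidefinite bound was within 3.21% of the integer value. We ask what such a relaxation can guarantee, after any strengthening of polynomial size.

Three lines of work are related to this question. The first is multistage optimization, studied for matroids and matchings in [10]. Several multistage path problems are NP-hard or W[1]-hard [3, 6, 11], under other objectives and for graphs that need not be nested. The second is temporal network design. Khodaverdian, Weitz, Wu and Yosef [12] proved tight inapproximability for temporal Steiner networks, even in acyclic graphs. In their problem, arcs are bought once and each demand has its own terminals. The third concerns the size of relaxations. Lee, Raghavendra and Steurer [14] obtained semidefinite lower bounds for constraint satisfaction from sum-of-squares lower bounds, and Kothari and Lin [13] recently made such bounds exponential. We know of no published lower bound on general relaxations of $RRCT$.

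Our main result is that polynomial-size relaxations with cost-independent constraints cannot have gap $2-\varepsilon$. This holds on acyclic networks, where $RRCTr$ and $RRCT$ coincide. It also holds for constant transition costs, the case used in the experiments of [1] and singled out in its conclusion. If both constants are zero, the flow linear program is exact. For every other pair of constants, the best gap on acyclic networks is 2.

The difficulty is that, in an acyclic network, all the paths visit the vertices in the same order. Choices can be compared only when they are consecutive on a path. This suffices to encode a contradictory system on a grid, but one change of route repairs that contradiction. We therefore nest grids inside grids, and schedule them so that *almost every* expensive part of the route must be replaced. This construction is our main contribution. Its analysis uses Grigoriev's argument for parity systems [9] and the method of [14]. The matching upper bound adapts the recursive partitions of Mitchell [16] and Gálvez et al. [7]. We prove all three tools in the form that we need.

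Section 2 defines the relaxations and gives an example. Section 3 proves the lower bound, and Section 4 shows that it is tight. Section 5 lists open questions.

## 2 Relaxations of the Robust Routing Problem

### 2.1 Definition

A *network* consists of digraphs $G_1\subseteq\dots\subseteq G_s=(V,E)$ and two distinct vertices $o,d$ joined by a path in $G_1$. Its size is $m=|V|+|E|$. It is *acyclic* if $G_s$ has no directed cycle. We call the indices $1,\dots,s$ *stages*. Inclusions can always be made strict by adding a useless arc at each stage.

A *cost triple* $c=(w,\iota,\delta)$ gives each arc a weight, an installation cost and an uninstallation cost in $\mathbb N$. A *solution* is a sequence $X$ of $o$–$d$ paths $X_i\subseteq G_i$. Its cost is

$$\varphi_c(X)=\sum_{i=1}^s w(X_i)+\iota(X_1)+\sum_{i=1}^{s-1}\bigl(\delta(X_i\setminus X_{i+1})+\iota(X_{i+1}\setminus X_i)\bigr),$$

and $OPT(c)$ denotes the minimum cost.

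We use the usual model of relaxations [2, 14]. Fix a network and a family $\mathcal C$ of cost triples. A **relaxation of order $r$** consists of:

- a set $K$, the intersection of the cone of $r\times r$ positive semidefinite matrices with an affine subspace;
- a point $Y_X\in K$ for each solution $X$;
- an affine function $\ell_c$ for each $c\in\mathcal C$, such that $\ell_c(Y_X)=\varphi_c(X)$ for all $X$.

The relaxation has **gap at most $\rho$** if $OPT(c)\le\rho\inf_K\ell_c$ for all $c\in\mathcal C$.

The set $K$ and the points $Y_X$ may depend on the network in any way, but not on $c$. Linear programs with $r$ nonnegative variables and equality constraints are the diagonal case. The model contains the semidefinite relaxation of [1] and its strengthenings by cost-independent valid inequalities. It also contains the Sherali–Adams and Lasserre hierarchies, whose fixed levels have polynomial order.

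### 2.2 Example

The standard semidefinite relaxation of the quadratic program of [1] leaves much room for improvement. Take $\iota\equiv\delta\equiv1$. Let $G_1$ be the arc $(o,d)$, of weight 1. Let $G_2=\dots=G_s$ also contain a second $o$–$d$ path, with $s$ arcs of weight 0. Every solution costs at least $s$.

The relaxation replaces the variable of arc $e$ at stage $i$ by a vector $v_e^i$ with $\|v_e^i\|^2=\langle v_e^i,v_0\rangle$, where $v_0$ is a unit vector. A transition then costs $\|v_e^i-v_e^{i+1}\|^2$.

Put $v_0=(1,0)$, $h=\lceil\sqrt s\,\rceil$ and $\theta_i=\pi\min(i-1,h)/h$. Give the direct arc the vector $\frac12(1+\cos\theta_i,\sin\theta_i)$, and give every other arc $v_0$ minus this vector. Flow conservation holds, and the objective is at most $1+h+(s+1)\pi^2/(4h)$. The gap is thus $\Omega(\sqrt s)$.

## 3 Complexity of Relaxations

**Theorem 1.** *Let $0<\varepsilon<1$ and $C>0$. There is an integer $s$ with the following property. For all $a,b\in\mathbb N$ with $a+b>0$, there are acyclic networks with $s$ graphs and arbitrarily large size $m$ on which every relaxation of gap at most $2-\varepsilon$ has order at least $m^C$. This holds even if $\mathcal C$ consists only of the triples with $\iota\equiv a$ and $\delta\equiv b$.*

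In particular, order $f(s)\,m^{O(1)}$ is insufficient for every function $f$.

Throughout the proof, we fix

$$g=\lfloor 2C\rfloor+1,\qquad k=8g+1,$$

and an integer $D$ such that $(1-k^{-2})^D\le\varepsilon/4$.

### 3.1 Nested grids

Let $\Gamma$ be the $k\times k$ grid graph. We call its vertices *cells*, and number its rows and columns from 0. Order the cells row by row, going right in even rows and left in odd rows. This order has the following property.

> (S) If $\alpha\alpha'$ is a horizontal edge, no cell lies between $\alpha$ and $\alpha'$. If it is a vertical edge in column $j$, then the cells between them all have column greater than $j$, or all have column less than $j$.

**Sites and phases.** A *site* is a word $v=\alpha_1\cdots\alpha_D$ of $D$ cells. There are $N=k^{2D}$ sites, and we order them lexicographically. The *block* $[u]$ is the set of sites with prefix $u$. Put

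$$J(v)=\sum_{h=1}^D\operatorname{column}(\alpha_h)\,k^{D-h},\qquad T=2k^D-1.$$

There are *phases* $\tau=0,\dots,T$. Site $v$ is *active* in phase $\tau$ if $J(v)\le\tau<J(v)+k^D$.

Each site is thus active during one interval of phases. Phase $T$ is the only phase with no active site. For $0\le j<k^D$, the active set is $\{v:J(v)\le j\}$ in phase $j$, and $\{v:J(v)\ge j\}$ in phase $j+k^D-1$.

**Equations and labels.** For each word $u$ of length less than $D$, including the empty word, take a copy $\Gamma_u$ of $\Gamma$. Give each of its edges a variable $y_{u,e}\in\mathbb F_2$, and each of its cells the equation

$$\sum_{e\ni\alpha}y_{u,e}=\beta_\alpha.\tag{1}$$

Here $\beta_\alpha=1$ for the first cell and $\beta_\alpha=0$ for the others. The equations of each copy add up to $0=1$, so they have no common solution.

Every site of $[u\alpha]$ *owns* equation (1). A site therefore owns $D$ equations, in different copies. A *label* of $v$ is an assignment to the variables of these equations. Let $Z_v$ be the $\mathbb F_2$-vector space of labels of $v$. A label is *valid* if it satisfies the equations owned by its site. Two labels *agree* if they coincide on their common variables.

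**Lemma 1.** *Suppose that in each phase the active sites receive valid labels, and that consecutive active sites receive labels that agree. Call a site stable if it receives the same label in all its active phases. Then at most $\varepsilon N/4$ sites are stable.*

*Proof.* Fix a word $u$ of length less than $D$ and an edge $e=\alpha\alpha'$ of $\Gamma$. We claim that, in some phase, the sites of $[u\alpha]\cup[u\alpha']$ are all active and form a consecutive run among the active sites.

If $e$ is horizontal, take phase $k^D-1$, in which all sites are active. Suppose that $e$ is vertical. The sites between the two blocks lie in blocks $[u\alpha'']$, with $\alpha''$ between $\alpha$ and $\alpha'$. By (S), their values of $J$ are all larger, or all smaller, than every value of $J$ on $[u\alpha]\cup[u\alpha']$. A suitable active set $\{J\le j\}$ or $\{J\ge j\}$ proves the claim.

Every label in this run assigns a value to $y_{u,e}$. Consecutive labels agree, so all these values are equal.

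Now suppose that each of the $k^2$ blocks $[u\alpha]$ contains a stable site $v_\alpha$. For every edge $e=\alpha\alpha'$, the labels of $v_\alpha$ and $v_{\alpha'}$ give the same value to $y_{u,e}$. Since the labels are valid, these values satisfy all the equations of $\Gamma_u$. This is impossible.

Hence every such word $u$ has at most $k^2-1$ extensions by one letter that are prefixes of stable sites. There are at most $(k^2-1)^D\le\varepsilon N/4$ stable sites. □

Next, we show that low-degree reasoning does not detect any need to change labels. Let $Z=\prod_vZ_v$. A real function on $Z$ has *degree at most $g$* if it is a sum of functions that each depend on at most $g$ labels. For $z\in Z$, let $\mathrm{viol}_v(z_v)$ count the equations owned by $v$ that $z_v$ violates. Let $\mathrm{dis}_{vv'}(z_v,z_{v'})$ be 0 if the two labels agree, and 1 otherwise.

**Lemma 2.** *There is a linear functional $\Lambda$ on $\mathbb R^Z$ such that:*

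1. *$\Lambda(1)=1$;*
2. *$\Lambda(\mathrm{viol}_v)=\Lambda(\mathrm{dis}_{vv'})=0$ for all sites $v,v'$;*
3. *$\Lambda(q^2)\ge0$ for every function $q$ of degree at most $g$.*

*Proof.* We follow Grigoriev [9], working in the disjoint union of the grids $\Gamma_u$. For an edge set $F$, let $\chi_F(y)=(-1)^{\sum_{e\in F}y_e}$. These functions form a basis of the real functions of $y$.

For a set $U$ of cells, let $\partial U$ be its edge cut, and put $\sigma(U)=(-1)^{\sum_{\alpha\in U}\beta_\alpha}$. Call $U$ *small* if it has fewer than $k^2/2$ cells in each copy. Since $k$ is odd and $\Gamma$ is connected, every cut equals $\partial U$ for exactly one small $U$. Define a linear functional by

$$\Lambda_0(\chi_F)=\begin{cases}\sigma(U)&\text{if }F=\partial U\text{ with }U\text{ small},\\0&\text{if }F\text{ is not a cut.}\end{cases}$$

An assignment $y$ to all the variables induces labels $z(y)\in Z$. Put $\Lambda(f)=\Lambda_0(f(z(y)))$.

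Property 1 is immediate. Induced labels always agree, so $\Lambda(\mathrm{dis}_{vv'})=0$. The indicator that the equation of a cell $\alpha$ is violated is $\frac12(1-\sigma(\{\alpha\})\chi_{\partial\{\alpha\}})$, which $\Lambda_0$ maps to 0. This proves Property 2.

For Property 3, first consider a cut of $\Gamma$ with at most $8g<k$ edges. Suppose its horizontal edges lie in $p$ rows and its vertical edges in $p'$ columns, with $p+p'\le8g$. The remaining rows and columns form a connected subgraph without cut edges, so they lie on one side. The other side has at most $pp'\le16g^2$ cells.

Each label involves at most four variables of each copy. Thus $q(z(y))=\sum_Fq_F\chi_F$, where every $F$ has at most $4g$ edges in each copy. Call two such sets equivalent if their symmetric difference is a cut. Inequivalent sets satisfy $\Lambda_0(\chi_F\chi_{F'})=0$.

In each class, fix a member $F_0$ and write $F\triangle F_0=\partial U_F$ with $U_F$ small. Then $U_F$ has at most $16g^2$ cells in each copy. Since $32g^2<k^2/2$, the set $U_F\triangle U_{F'}$ is small for any two members $F,F'$. Hence $\Lambda_0(\chi_F\chi_{F'})=\sigma(U_F)\sigma(U_{F'})$, and

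$$\Lambda(q^2)=\sum_{\text{classes}}\Bigl(\sum_{F\text{ in the class}}q_F\,\sigma(U_F)\Bigr)^2\ge0.\qquad\square$$

### 3.2 The networks

Put $\kappa=a+b$ and

$$H=\lceil16(T+1)/\varepsilon\rceil,\qquad A=2NH,\qquad L=HA^T,\qquad M=\kappa A^{T+1}=2\kappa NL.$$

Phase $\tau$ lasts $A^\tau$ consecutive stages. Thus $s=\sum_{\tau=0}^TA^\tau$ depends only on $\varepsilon$ and $C$.

Let $n$ be a large integer, and write $[n]=\{1,\dots,n\}$. For each site $v$ and each $i\in[n]$, create a directed path of $L$ arcs, called the *track* $(v,i)$. The tracks are vertex-disjoint and all belong to $G_1$.

A *connector* is a directed path of two arcs with its own middle vertex. Let $v_1<\dots<v_p$ be the active sites of a phase $\tau<T$. At the first stage of this phase, add a $\tau$-connector:

- from $o$ to the start of each track of $v_1$;
- from the end of each track of $v_j$ to the start of each track of $v_{j+1}$, for $j<p$;
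- from the end of each track of $v_p$ to $d$.

At the first stage of phase $T$, add one $T$-connector from $o$ to $d$.

All connectors respect the order of the sites, so the network is acyclic. Its size is $m=\Theta(n^2)$, since the other parameters are fixed.

A *table* $\psi$ gives each track $(v,i)$ a label $\psi_v(i)\in Z_v$. It defines weights as in Table 1. We call the terms with factor $M$ *penalties*. The graphs do not depend on $\psi$.

| Arc | $w$ | $\iota$ | $\delta$ |
|---|---|---|---|
| first arc of track $(v,i)$ | $M\,\mathrm{viol}_v(\psi_v(i))$ | $a$ | $b$ |
| first arc of the $\tau$-connector from $(v,i)$ to $(v',i')$ | $\kappa A^{T-\tau}+M\,\mathrm{dis}_{vv'}(\psi_v(i),\psi_{v'}(i'))$ | $a$ | $b$ |
| first arc of any other $\tau$-connector | $\kappa A^{T-\tau}$ | $a$ | $b$ |
| any other arc | $0$ | $a$ | $b$ |

**Table 1.** The cost triple $c_\psi$

For $x\in[n]^N$, let $X^x$ be the solution that, throughout phase $\tau$, follows the tracks $(v,x_v)$ of the active sites and joins them by $\tau$-connectors. Write $\psi(x)=(\psi_v(x_v))_v\in Z$.

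**Lemma 3.**

1. *Every table $\psi$ satisfies $OPT(c_\psi)\ge(2-\varepsilon/4)\kappa NL$.*
2. *We have $\varphi_{c_\psi}(X^x)=\varphi_0+\mathrm{pen}(\psi(x))$, where $\varphi_0\le(1+\varepsilon/4)\kappa NL$ and $\mathrm{pen}$ is a linear combination of the functions $\mathrm{viol}_v$ and $\mathrm{dis}_{vv'}$. Neither $\varphi_0$ nor the function $\mathrm{pen}$ depends on $n$, $x$ or $\psi$.*

*Proof.* For the first part, it suffices to consider a solution of cost less than $M$. Such a solution pays no penalty.

If every path of phase $\tau$ used a connector of an earlier phase, these paths would have total weight at least $A^\tau\cdot\kappa A^{T-\tau+1}=M$. We can therefore select, in each phase $\tau$, a path whose connectors are all $\tau$-connectors. This path follows exactly one track of each active site, in order. Since it pays no penalty, the labels of these tracks satisfy the hypotheses of Lemma 1.

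The selected paths use at least two tracks of every unstable site. In total, they use at least $(2-\varepsilon/4)N$ distinct tracks. The path selected in phase $T$ uses no track. Thus every arc of these tracks is both installed and uninstalled, at a cost of at least $\kappa L$ per track.

For the second part, $X^x$ installs and uninstalls each of its $N$ tracks exactly once. This costs $\kappa NL$. It also uses at most $(T+1)(N+1)$ connectors. Apart from penalties, each costs $\kappa A^T$ in weight over its phase, and at most $2\kappa\le\kappa A^T$ in transitions. Together they cost at most

$$4(T+1)\kappa NA^T\le\varepsilon\kappa NL/4.$$

These costs define $\varphi_0$. The remaining costs are the penalties. Each is multiplied by a number of stages that depends only on the schedule of the sites. □

### 3.3 From degree to order

The next lemma is a variant of Theorem 1.8 of Lee, Raghavendra and Steurer [14], which is stated for bits. We need a whole label to count as one variable, because our labels have many more than $g$ bits. The proof follows their strategy of low-degree approximation and degree reduction.

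**Lemma 4.** *Fix $f:Z\to\mathbb R$ with $\Lambda(f)<0$. Suppose that positive semidefinite $r\times r$ matrices $P_x$ and $Q_\psi$ satisfy*

$$\operatorname{Tr}(P_xQ_\psi)=f(\psi(x))$$

*for all $x\in[n]^N$ and all tables $\psi$. If $n$ is large enough, then $r>n^g$.*

*Proof.* All expectations are uniform, and $\|\cdot\|$ is the Frobenius norm. Write $\Lambda(h)=\mathbb E_z\,\mu(z)h(z)$. After multiplying $\Lambda$ and $f$ by positive constants, we may assume $|\mu|\le1$ and $f\le1$. Write $\Lambda(f)=-6\gamma$, where $\gamma>0$ does not depend on $n$. Suppose that $r\le n^g$.

*Normalization.* Restrict all matrices to the range of $\mathbb E_xP_x$ and change basis, so that $\mathbb E_xP_x=I$. This preserves the traces $\operatorname{Tr}(P_xQ_\psi)$ and does not increase $r$. Now $\operatorname{Tr}Q_\psi=\mathbb E_xf(\psi(x))\le1$.

Put $P'_x=P_x$ if $\operatorname{Tr}P_x\le2r$, and $P'_x=0$ otherwise. By Markov's inequality, the first case holds for at least half of the $x$. Define

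$$\Phi(\psi)=\mathbb E_x\,\mu(\psi(x))P'_x.$$

Then $-I\preceq\Phi\preceq I$. For each fixed $x$, the vector $\psi(x)$ is uniform in $Z$. Hence $\mathbb E_\psi\operatorname{Tr}(\Phi Q_\psi)\le-3\gamma$.

This trace is always at least $-1$. It is at least $-2\gamma$ unless $\Phi$ has an eigenvalue below $-2\gamma$. Such an eigenvalue therefore exists with probability at least $\gamma$.

*Low-degree approximation.* For a positive integer $t$, put $B=(I-\Phi)^t$ and $S=\mathbb E_\psi\|B\|^2$. By the previous paragraph, $S\ge\gamma(1+2\gamma)^{2t}$.

Every $\lambda\in[-1,1]$ satisfies $(\lambda+\gamma)(1-\lambda)^{2t}\le(1+\gamma)^{2t+1}$, since the left side is positive only if $\lambda>-\gamma$. Summing over the eigenvalues of $\Phi$ gives

$$\mathbb E_\psi\operatorname{Tr}(\Phi B^2)\le-\gamma S+r(1+\gamma)^{2t+1}\le-\gamma S/2,\tag{2}$$

where the last inequality holds for a suitable $t=O(\log n)$.

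*Degree reduction.* The tables form an $\mathbb F_2$-vector space. Expand $B$ in its real Fourier characters. Each character is a product of one factor per track. We say that it *involves* a track if the corresponding factor is not constant. The characters occurring in $\Phi$ involve at most one track of each site. Those occurring in $B$ therefore involve at most $t$ tracks of each site.

For each $x$, write $B=B'_x+B''_x$, where $B''_x$ collects the characters that involve more than $g$ of the tracks $(v,x_v)$. The coordinates of $x$ are independent. So a fixed character of $B$ belongs to $B''_x$ with probability at most $\eta=(Nt/n)^{g+1}$. Parseval's identity gives $\mathbb E_{x,\psi}\|B''_x\|^2\le\eta S$.

Let $W,W',W''$ be the matrices $B,B'_x,B''_x$ multiplied on the left by $(P'_x)^{1/2}$. Then

$$\mathbb E\|W\|^2\le S,\qquad\mathbb E\|W''\|^2\le2r\eta S.$$

Fix $x$ and the labels of all tracks other than the $(v,x_v)$. Each entry of $W'$ is then a function of $\psi(x)$ of degree at most $g$. Lemma 2 gives $\mathbb E\,\mu(\psi(x))\|W'\|^2\ge0$.

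Finally, $\|W\|^2=\|W'\|^2+2\langle W,W''\rangle-\|W''\|^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E_\psi\operatorname{Tr}(\Phi B^2)=\mathbb E\,\mu(\psi(x))\|W\|^2\ge-\bigl(2\sqrt{2r\eta}+2r\eta\bigr)S.$$

Since $r\eta=O((\log n)^{g+1}/n)$, this contradicts (2) for large $n$. □

### 3.4 Proof of Theorem 1

Consider a relaxation of order $r$ and gap at most $2-\varepsilon$ for the network of Section 3.2. By Lemma 3, every function $\ell_{c_\psi}$ is bounded below on $K$ by

$$\theta=\frac{2-\varepsilon/4}{2-\varepsilon}\,\kappa NL>(1+\varepsilon/4)\kappa NL\ge\varphi_0.$$

Put $f=\varphi_0-\theta+\mathrm{pen}$. This function does not depend on $n$, and Lemma 2 gives $\Lambda(f)=\varphi_0-\theta<0$.

We now apply the standard factorization argument [5, 8]. Restrict the matrices of $K$ to the span of their ranges. Then $K$ contains a positive definite matrix, so strong duality holds and the dual optimum is attained. Hence, for each $\psi$, there are $Q_\psi\succeq0$ and $\lambda_\psi\ge0$ such that

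$$\ell_{c_\psi}(Y)-\theta=\operatorname{Tr}(YQ_\psi)+\lambda_\psi\qquad\text{for all }Y\in K.$$

At $Y=Y_{X^x}$, the left side equals $f(\psi(x))$. The block matrices $\operatorname{diag}(Y_{X^x},1)$ and $\operatorname{diag}(Q_\psi,\lambda_\psi)$ have order at most $r+1$ and satisfy the hypothesis of Lemma 4. Thus $r\ge n^g$ for large $n$. Since $m=\Theta(n^2)$ and $g>2C$, we obtain $r\ge m^C$ for large $n$. □

## 4 A Matching Linear Formulation

**Theorem 2.** *Every acyclic network has a linear relaxation with $(sm)^{O(1)}$ variables whose gap is at most 2 on the family of all cost triples.*

### 4.1 Solutions as tilings

Identify the vertices with their ranks in a topological order. A *tile* is a rectangle $[i,i']\times[u,v]$, where $0\le i<i'\le s$ are integers and $e=(u,v)$ is an arc. It represents the use of $e$ at stages $i+1,\dots,i'$. We give it:

- the *running cost* $(i'-i)w(e)$;
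- the *transition cost* $\iota(e)+\delta(e)$ if $i'<s$, and $\iota(e)$ if $i'=s$;
- the *corner vector* $(\mathbf 1_i-\mathbf 1_{i'})\otimes(\mathbf 1_u-\mathbf 1_v)\in\mathbb Z^{\{0,\dots,s\}\times V}$.

In a solution $X$, the maximal periods of use of the arcs tile the rectangle $[0,s]\times[o,d]$. The costs of these tiles add up to $\varphi_c(X)$.

Conversely, take a multiset of tiles whose corner vectors add up to

$$p^*=(\mathbf 1_0-\mathbf 1_s)\otimes(\mathbf 1_o-\mathbf 1_d).$$

Sum the coordinates with time index less than $j$. This shows that the tiles covering stage $j$ form an integral unit flow from $o$ to $d$. By acyclicity, this flow is a path. Call a tile *available* if its arc belongs to $G_{i+1}$. If all the tiles are available, we obtain a solution whose cost is at most their total cost.

### 4.2 Cutting each tile at most once

A *polygon* is a closed region bounded by a simple closed curve with axis-parallel edges and integer corners. If a polygon is tiled, the sum of the corner vectors of its tiles is $\pm1$ at its corners and 0 elsewhere.

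Let $R$ be a tiled polygon. As in [7, 16], we protect certain tiles from being cut. Here a tile is *protected* if one of its vertical sides lies on $\partial R$.

A *seam* is a simple curve in $R$ that joins two distinct points of $\partial R$ and consists of a horizontal, a vertical and a horizontal segment. These closed segments have integer ends and may be single points. The horizontal segments must avoid the interiors of all tiles. The vertical segment must avoid the interiors of protected tiles.

**Lemma 5.** *Let $R$ have $q\le30$ corners and at least two tiles. Some seam divides $R$ into between 2 and 35 polygons, each with at most 30 corners.*

*Proof.* First consider any seam. Call its ends and bends *special*. There are at most four special points. At any other point the seam is straight, so it cannot meet $\partial R$ perpendicularly there, except at a corner of $R$.

Consequently, each portion of the seam through the interior of $R$ starts at a special point or at a corner of $R$. Each portion divides one polygon into two, so there are at most $q+5$ pieces. For the same reason, every corner of a piece is special or is a corner of $R$.

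The ends of the seam divide $\partial R$ into two arcs. The boundary of a piece lies in the union of the seam and just one of these arcs. Otherwise, a curve through the piece would separate the ends of the seam without meeting it. A nonspecial corner of the piece cannot have both its edges on the seam, so it is interior to that arc.

*Case $q\le26$.* Take a tile whose left side has the least abscissa in $R$. Its other three sides form a seam. This seam meets the interior of $R$, since $R$ is not a single tile. Each piece has at most $q+4\le30$ corners.

*Case $q>26$.* Number the edges of $R$ cyclically modulo $q$. It suffices to find a seam joining two edges at cyclic distance at least 6. Each boundary arc then has at least four corners in its interior. Hence the seam is not contained in $\partial R$, and each piece has at most $4+(q-4)$ corners.

Suppose that there is no such seam. An *object* is a unit grid square in $R$ or a unit grid segment of $\partial R$. We mark each object with an edge of $R$:

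- A boundary segment is marked with the edge containing it.
- All squares of a protected tile are marked with one fixed edge containing a vertical side of that tile.
- From any other square, descend in its column until first reaching a protected tile or a boundary segment, and copy that mark.

Consider two objects that share a unit segment and have different marks. Let $z$ be an end of the shared segment. For each of the two objects, we can go from $z$ to its marked edge by a vertical move followed by a horizontal move:

- For a boundary segment, no move is needed.
- For a square of a protected tile, the other object is not a square of that tile. So $z$ lies on the boundary of the tile, and we follow this boundary.
- For any other square, we descend along the side of its column. If the descent stops at a protected tile, we then follow its top side.

These moves respect the restrictions on seams, and the two vertical moves lie on the same line. Join the two routes and remove overlaps. We obtain a seam between the marked edges, or a point common to both. The two marks are therefore at cyclic distance at most 5.

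For each ordered pair of objects sharing a unit segment, represent the difference of their marks modulo $q$ by an integer in $[-5,5]$. Do the same for consecutive boundary segments. Around each integer point of $R$, the incident objects form a cycle of length at most 5. The sum of the differences along this cycle is a multiple of $q$ of absolute value at most 25, so it is zero.

Orient all these cycles counterclockwise and add their sums. Each pair sharing a unit segment appears twice, with opposite signs. What remains is the sum along $\partial R$, which is $\pm q$. This is a contradiction. □

Start from the tiling of a solution $X$, and apply Lemma 5 recursively until every polygon is a single tile. Whenever a seam crosses a tile, split it into two tiles of the same arc. Both are available, and both are protected in their new polygons.

A protected tile remains protected. Hence **each original tile is split at most once**. Tiles ending at time $s$ are protected from the start, so they are never split. Areas decrease strictly, so the recursion has depth at most $s|V|$.

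### 4.3 Proof of Theorem 2

We express these decompositions by the linear program of a dynamic program, as in Martin, Rardin and Campbell [15] (see also [4]).

A *state* is a pair $(p,h)$, where $p\in\mathbb Z^{\{0,\dots,s\}\times V}$, $\|p\|_1\le30$ and $0\le h\le s|V|$. The *root* is $(p^*,s|V|)$. There are two kinds of *rules* from a state $(p,h)$:

- A terminal rule produces an available tile with corner vector $p$.
- If $h>0$, a splitting rule produces between 2 and 35 states $(p_j,h-1)$ with $\sum_jp_j=p$.

There are $(sm)^{O(1)}$ rules. Give each rule $\pi$ a variable $y_\pi\ge0$. Let $n_{\pi\xi}$ be the number of copies of state $\xi$ that $\pi$ produces. For each state $\xi$, impose

$$\sum_{\pi\text{ from }\xi}y_\pi=\mathbf 1[\xi\text{ is the root}]+\sum_\pi n_{\pi\xi}\,y_\pi.\tag{3}$$

Add two variables $\sigma_e,\sigma'_e\ge0$ for each arc. For a terminal rule $\pi$, let $\mathrm{run}(\pi)$ and $\mathrm{trans}(\pi)$ be the two costs of its tile. The objective is

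$$\sum_{\pi\text{ terminal}}y_\pi\bigl(\mathrm{run}(\pi)+\tfrac12\mathrm{trans}(\pi)\bigr)+\sum_{e\in E}\bigl(\iota(e)\sigma_e+\delta(e)\sigma'_e\bigr).\tag{4}$$

Given a solution $X$, take its decomposition from Section 4.2. Represent each polygon by the sum of the corner vectors of its tiles, and let $y_\pi$ count the uses of rule $\pi$. Then (3) holds.

Splitting preserves running costs. In the first sum of (4), a split tile of $X$ contributes its full transition cost, since it ends before time $s$. An unsplit tile contributes half. Let $\sigma_e$ be half the number of unsplit tiles of arc $e$, and let $\sigma'_e$ be half the number of those that end before time $s$. This point does not depend on $c$, and its objective value is $\varphi_c(X)$. Thus we have a relaxation.

Conversely, take any feasible point. Starting from the root, expand each state by a random rule, chosen with probability proportional to $y_\pi$. By (3) and downward induction on $h$, this process is well defined and uses each rule $\pi$ exactly $y_\pi$ times in expectation.

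The tiles produced are available, and their corner vectors add up to $p^*$. By Section 4.1, they give a solution. Its expected cost is at most twice the value of (4), so the gap is at most 2. □

## 5 Conclusion

On acyclic networks, the best gap of a polynomial-size relaxation of $RRCT$ with cost-independent constraints is exactly 2. This remains true for any constant transition costs that are not both zero. The standard semidefinite relaxation, whose gap is $\Omega(\sqrt s)$, can therefore be improved considerably. At polynomial size, however, semidefinite constraints give no better worst-case ratio than linear ones on these networks.

Theorem 1 concerns relaxations, and is not an NP-hardness result. It does not cover methods that inspect the weights before choosing their constraints. Two quantitative questions remain. The linear program of Theorem 2 has a very large exponent: does a small level of the Lasserre hierarchy also reach gap 2 on acyclic networks? Our lower bound uses very many stages: how fast must $s$ grow with $C$ and $1/\varepsilon$?
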